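# One Layer or None: The Depth of Generalized Mundlak Statistics under Network Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Network versions of the Mundlak estimator remove group-level confounding by conditioning on an aggregate of neighborhood features. This paper asks how large the neighborhoods must be when each group is sampled from its own population, in which latent individual traits drive both links and treatment. The answer is that radius one suffices or no radius does. If a statistic of finite radius is balancing, whatever its dimension or form, then so are the numbers of treated units in the strata defined by a unit's own covariate and those of its neighbors. The result holds exactly for finite-rank link functions, outside a countable set of link intercepts, and exactly for exponential families with an arbitrary carrier. A pairwise version holds asymptotically in general sparse networks. When the stratum counts fail there, every statistic of radius $s$ leaves an imbalance of at least $\exp(-Ks)$. Examples show that the stratum counts cannot be reduced, and that homophily combined with a single group intercept can defeat every finite radius.

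## 1 Introduction

In grouped observational data, unobserved features of a group may affect both who is treated and how outcomes evolve. Mundlak (1978) showed that group means can replace group intercepts in a linear regression. Arkhangelsky and Imbens (2024) extended this idea to balancing statistics, which make treatment independent of the group label, and Ben-Michael, Feller and Keele (2026) developed weighting methods based on them.

Fu, Wang and Zhang (2026) carried the approach to groups with an internal network, combining it with the graph neural network (*GNN*) adjustment of Leung and Loupos (2022). Their framework has two ingredients. Individuals are sampled from a group-specific population, and the balancing statistic is a sum of features of neighborhoods of some radius $s$. They implement it with the four first-order means $(\overline W,\overline X,\overline{AW},\overline{AX})$. If these means are inadequate, the obvious remedy is to look further into the network, by adding the number of links between treated units, two-step aggregates, or the pooled output of a deep *GNN*. This paper asks whether that remedy can work when the networks are sampled.

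The closest earlier results address other questions. Shalizi and Rinaldo (2013) characterized the exponential families that are consistent under sampling, and left open how much of their theory survives when only sufficiency is assumed. Lauritzen, Rinaldo and Sadeghi (2018) studied exchangeable networks whose probabilities depend only on the degree distribution, including the marginal beta model. Baranwal, Fountoulakis and Jagannath (2023) and Baranwal (2026) studied the value of message-passing depth for node classification in sparse block models. To our knowledge, no earlier result bounds the radius that a balancing statistic can need.

We show that a finite radius larger than one is never needed. If any finite radius works, it is enough to count the treated units within strata formed by one round of message passing on the covariates. Neighbors' treatments, triangles and longer paths add nothing. Two of our three theorems assume no exponential family. Two allow arbitrary measurable link functions, within fixed bounds, and populations that change with the sample size. The results also turn one small calculation into an impossibility theorem: a failure of the stratum counts on four units rules out every radius.

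The proofs replace each link by a long path of untreated units. A local statistic then sees only the stratum counts, and the resulting identities extrapolate back to the original links. Recovering an edge from its long subdivisions is a device from graph limit theory (Lovász and Szegedy, 2009; Borgs, Chayes and Lovász, 2010). Here it is adapted to conditional likelihood ratios, in which absent links make all units dependent.

## 2 Model Specification

### 2.1 Set up

A group of size $n$ is recorded as a marked graph $G=(w,x,a)$. Here $w\in\{0,1\}^n$ is the treatment vector, $x\in\mathcal X^n$ is the covariate vector, and $a$ is the adjacency matrix of a simple graph with edge set $E(G)$. The set $\mathcal X$ is finite.

**Assumption 1 (Grouped network sampling).** A group with label $l$ has a probability space $(\Omega_l,\mu_l)$ of individual types, a covariate map $x:\Omega_l\to\mathcal X$, a propensity $p_l$ on $\Omega_l$, and a symmetric link function $\kappa_l$ on $\Omega_l^2$, all measurable. Types $\xi_1,\dots,\xi_n$ are drawn independently from $\mu_l$, and $X_i=x(\xi_i)$. Given the types, all treatments and links are independent, with
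$$
P(W_i=1\mid\xi)=p_l(\xi_i),\qquad P(A_{ij}=1\mid \xi)=\frac{\rho\,\kappa_l(\xi_i,\xi_j)}{1+\rho\,\kappa_l(\xi_i,\xi_j)},\qquad \rho\in(0,1].
$$

This is the usual latent-variable model for individuals sampled from a large population (Aldous, 1981), and it is how we formalize the two-step sampling of Fu, Wang and Zhang. Types are unobserved and may have any dimension. They can record a person's community, popularity, or position in the population network, so selection may depend on all of these.

**Assumption 2 (Bounded selection and linking).** There is a constant $c\in(0,1/2)$ such that $c\le p_l\le 1-c$, $c\le\kappa_l\le1$, and every covariate value has $\mu_l$-probability at least $c$.

Put $\omega_l=p_l/(1-p_l)\in[c,1/c]$ and $\nu_{l,x}(d\xi)=\mathbf 1\{x(\xi)=x\}\{1-p_l(\xi)\}\mu_l(d\xi)$. The probability of $G$ is
$$
P_l(G)=\rho^{|E(G)|}\int\prod_{ij\in E(G)}\kappa_l(\xi_i,\xi_j)\prod_i\omega_l(\xi_i)^{w_i}\prod_{i<j}\{1+\rho\kappa_l(\xi_i,\xi_j)\}^{-1}\prod_i\nu_{l,x_i}(d\xi_i).\tag{1}
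$$
It is positive and invariant under relabeling. Changing one treatment multiplies it by a factor in $[c,1/c]$.

Let $\mathcal N(i,s)$ be the marked subgraph induced by the units within distance $s$ of $i$, rooted at $i$. The *census of radius* $s\ge1$ is the multiset of isomorphism classes of these neighborhoods. A statistic *has radius* $s$ if it is a function of this census and of $(x,a)$. The function may depend on $n$ and $\rho$. The class contains every sum $\sum_i\Phi(\mathcal N(i,s))$, of any dimension, and every permutation-invariant readout of an $s$-layer message-passing network. A statistic of radius $s$ also has every larger radius.

The *stratum* $D_i$ of unit $i$ consists of $x_i$ and the multiset of its neighbors' covariates. The *stratum counts* are
$$
C(G)=\Big(\sum_{i:D_i=D}w_i\Big)_D .
$$
This statistic has radius one. Without covariates, it lists the number of treated units of each degree, and $n\overline W$ and $n\overline{AW}$ are the zeroth and first moments of that list.

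### 2.2 Identification

Call $S$ *balancing* if the conditional law of $W$ given $(X,A,S)$ is the same in every group. Together with unconfoundedness given the label $L$, this yields $W\perp Y_i(w)\mid X,A,S$, the conclusion of Theorem 1 of Fu, Wang and Zhang. For a discrete label, balancing is also necessary if that conclusion is to hold for all outcome models, as the outcomes $Y_i(w)=\mathbf 1\{L=l\}$ show.

Balancing is a property of pairs of groups, so we fix two labels, $0$ and $1$. Write $\Lambda=\log(P_1/P_0)$. Then $S$ is balancing exactly when
$$
S(w,x,a)=S(w',x,a)\quad\Longrightarrow\quad\Lambda(w,x,a)=\Lambda(w',x,a).\tag{2}
$$

A link function has *finite rank* if $\kappa(\xi,\xi')=\varphi(\xi)^\top B\varphi(\xi')$ for a bounded finite-dimensional $\varphi$ and a symmetric matrix $B$. This covers link odds of block, degree-corrected block, mixed-membership and dot-product form.

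**Theorem 1.** *Fix two populations that satisfy Assumptions 1–2 and have finite-rank link functions. Exactly one of the following holds.*

*(a) $C$ is balancing for every $n$ and every $\rho$.*

*(b) For every $s$ there is an $n_s$ such that, for each $n\ge n_s$ and all but finitely many $\rho$, no statistic of radius $s$ is balancing.*

Thus, for $\rho$ outside a countable set, if statistics of some fixed radius are balancing at infinitely many group sizes, then $C$ is balancing at every group size. Conditioning on $C$ leaves a nondegenerate propensity for every unit whose stratum contains both treated and untreated members. The theorems and propositions are proved in the Appendix.

For covariate values $x,x'$, define
$$
z_l^{uv}=\iint\omega_l(\xi)^u\,\kappa_l(\xi,\xi')\,\omega_l(\xi')^v\,\nu_{l,x}(d\xi)\,\nu_{l,x'}(d\xi'),\qquad \mathrm{OR}_l=\frac{z_l^{11}z_l^{00}}{z_l^{10}z_l^{01}}.
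$$
This is the odds ratio between the treatments of two linked individuals with these covariates, in the limit $\rho\to0$.

**Corollary 1.** *In Theorem 1, if $\mathrm{OR}_0\ne\mathrm{OR}_1$ for some $x,x'$, then (b) holds.*

*Proof.* Take two disjoint edges, each with covariates $(x,x')$. Let $F$ carry the treatments $(1,1),(0,0)$, and let $F'$ carry $(0,1),(1,0)$. Then $C(F)=C(F')$. By (1), $P_l(F)/P_l(F')\to\mathrm{OR}_l$ as $\rho\to0$, so (a) fails. ∎

When treatment clusters along links more strongly in one group than in another, it is natural to add $W^\top AW$ to the statistic. Corollary 1 shows that neither this term nor any other local term restores balance.

### 2.3 Statistics Based on Exponential Families

Under an exponential form, neither finite rank nor a generic $\rho$ is needed. In this subsection the populations and $\rho$ may change arbitrarily with $n$, while $c$ stays fixed.

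**Assumption 3 (Exponential family).** For infinitely many $n$,
$$
P_l(G)=H_n(G)\exp\Big\{\eta(l)^\top\sum_i\Phi(\mathcal N(i,s))+r_{l,n}(x,a)\Big\},
$$
where $\eta$, $\Phi$ and $s$ do not depend on $n$, and $H_n$ and $r_{l,n}$ are arbitrary.

This is weaker than the exponential family assumption of Fu, Wang and Zhang, because $r_{l,n}$ may depend on the covariates and the network.

**Theorem 2.** *Under Assumptions 1–3, put $\Psi(G)=\{\eta(1)-\eta(0)\}^\top\sum_i\Phi(\mathcal N(i,s))$. There is a function $\gamma$ with $|\gamma|\le2\log(1/c)$ such that, for every finite marked graph,*
$$
\Psi(w,x,a)=\Psi(0,x,a)+\sum_i w_i\,\gamma(D_i).
$$
*In particular, $C$ is balancing at every size at which Assumption 3 holds.*

However nonlinear $\Phi$ is, the part of it that distinguishes groups must be linear in the treatments, with coefficients computed by one round of message passing. This holds for dense and sparse networks alike.

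## 3 Asymptotic Theory

Exact balancing constrains every graph, including very improbable ones. This section shows that the dichotomy persists when only typical graphs matter and only approximate balance is required. The populations may depend on $n$, their link functions need not have finite rank, and $G$ is drawn from $P_0$.

**Assumption 4 (Sparsity).** $c\le n\rho_n\le1/c$.

Let $G^{ij}$ be $G$ with the treatments of $i$ and $j$ exchanged. For a statistic $S$, put
$$
\Gamma_{ij}=|\Lambda(G^{ij})-\Lambda(G)|\;\mathbf 1\{S(G^{ij})=S(G)\}.
$$
Consider a pair with one treated member whose exchange is invisible to $S$. Given all other data, the odds that $i$ rather than $j$ is the treated member differ between the groups by the factor $\exp\Gamma_{ij}$. This is analogous to the matched-pair sensitivity parameter of Rosenbaum (2002).

Call $S$ *asymptotically pair-balancing* if $\mathbb E\,\Gamma_{12}\to0$. Every balancing statistic has this property. Define the *imbalance* of $S$ by
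$$
\beta(S)=\limsup_{n\to\infty}\mathbb E\max_j\Gamma_{1j}.
$$

**Theorem 3.** *Under Assumptions 1, 2 and 4, exactly one of the following holds.*

*(a) $C$ is asymptotically pair-balancing.*

*(b) No statistic of finite radius is asymptotically pair-balancing, and there is a $K<\infty$ such that $\beta(S)\ge\exp(-Ks)$ for every $s\ge1$ and every statistic $S$ of radius $s$.*

*If $\limsup n\rho_n<1$, the census of radius $s$ has imbalance at most $K_1\exp(-K_2s)$ for some $K_1,K_2>0$. The exponential order in (b) therefore cannot be improved.*

Conclusion (a) extends to reassignments among any fixed set of units. Assignments with equal stratum counts are connected by exchanges within strata, and each exchange alters the law of $G$ by a bounded factor. Conclusion (b) says that an imbalance of $\epsilon$ requires a radius of at least $K^{-1}\log(1/\epsilon)$, whatever the width of the statistic.

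## 4 Examples

### 4.1 Selection on Popularity

**Proposition 1.** *(a) Suppose each type carries a positive vector $g=(g(x))_{x\in\mathcal X}$, and $\kappa_l(\xi,\xi')=g(x')g'(x)$, where $\xi$ carries $(x,g)$ and $\xi'$ carries $(x',g')$. Then $C$ is balancing for all $n$ and $\rho$, whatever $\mu_l$ and $p_l$ are.*

*(b) In this model, take no covariates and $\rho_n=1/n$. Let $g$ equal $1/2$ or $1$ with equal probability in both groups. Let $p_0$ equal $1/4$ and $3/4$ at these two values, and let $p_1\equiv1/2$. Let $F,F'$ be two treatment assignments on a fixed forest, and let $H$ be the network sampled from group $0$ on the remaining units. Then $\Lambda(F\sqcup H)-\Lambda(F'\sqcup H)$ converges in probability to a constant, which is zero only if $C(F)=C(F')$.*

Part (a) is the marginal beta model of Lauritzen, Rinaldo and Sadeghi, with covariates and treatments added. Part (b) shows that all the stratum counts can be needed.

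For instance, take a path on three units together with an isolated unit. Treating the two ends gives the same $\overline W$ and $\overline{AW}$ as treating the middle and the isolated unit. The stratum counts differ, so in (b) the first-order means fail to balance for all large $n$, although $C$ balances exactly.

### 4.2 Selection on Community

**Proposition 2.** *Take two fixed populations without covariates that satisfy Assumptions 1, 2 and 4. Suppose $p_1$ is constant. Suppose group $0$ has finitely many types, each of positive probability, that $\kappa_0$ is a positive definite matrix, and that $p_0$ is not constant. Then conclusion (b) of Theorem 3 holds.*

Even a plain group intercept can be fatal. Let both groups have two equally likely communities, with $\kappa=1$ within communities and $\kappa=1/3$ between them. Let the treatment odds in the two communities be $(1/3,3)$ in group $0$ and $(1,9)$ in group $1$. The groups differ only by an intercept of $\log3$ in a logit selection equation. Direct calculation gives
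$$
\mathrm{OR}_0=81/49,\qquad \mathrm{OR}_1=561/361 .
$$
By Corollary 1, conclusion (b) of Theorem 1 holds.

## 5 Conclusion

In sampled networks, the search for a local balancing statistic reduces to a single candidate, the stratum counts. When they work, further layers are unnecessary. When they fail, further layers may reduce the imbalance but cannot remove it.

The assumptions delimit this conclusion. Assumption 1 excludes treatments that respond to the realized links among sampled units, as they do in the simulations of Fu, Wang and Zhang. Such mechanisms can require any radius. A need for a finite radius above one is therefore a feature that latent homophily of the present kind cannot reproduce, in contrast with the general confounding of homophily and influence (Shalizi and Thomas, 2011). The bounds on $p_l$ also matter: if the type is the treatment itself, $W^\top AW$ can be needed. The results concern balance, and do not give the bias of a particular estimator in large groups. We do not know whether Theorem 1 holds for link functions of infinite rank.

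## Appendix: Proofs

### A.1 Subdivision

Let $F$ be a marked graph, and let $\mathbf t=(t_e)_{e\in E(F)}$ be nonnegative integers. Form $F_{\mathbf t}$ by replacing each edge $e=uv$ with a path that has $2t_e$ new **untreated** interior vertices. The covariates along the whole path alternate as $x_u,x_v,\dots,x_u,x_v$. Thus $F_{\mathbf 0}=F$. Write $F_t$ when every $t_e$ equals $t$.

**Lemma 1.** *(a) Suppose $i,j$ are at distance greater than $2s$, and $\mathcal N(i,2s)$ and $\mathcal N(j,2s)$ are isomorphic apart from the treatments of their roots. Then $G^{ij}$ and $G$ have the same census of radius $s$.*

*(b) Suppose all $t_e\ge s$. Then the original vertices of $F_{\mathbf t}$ are at mutual distance greater than $2s$. The radius-$2s$ neighborhood of each is determined by its own treatment and its stratum in $F$.*

*(c) If all $t_e\ge s$, and $F,F'$ have the same $(x,a)$ and the same stratum counts, then $F_{\mathbf t}$ and $F'_{\mathbf t}$ have the same census of radius $s$.*

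*Proof.* Changing $w_i$ affects only the radius-$s$ neighborhoods that contain $i$, and these lie inside $\mathcal N(i,2s)$. In (a), none of them contains $j$. So if $w_i\neq w_j$, the two changes in the census cancel.

In (b), the neighborhood consists of one untreated path of length $2s$ for each neighbor in $F$. Its covariates alternate between those of that neighbor and the root.

For (c), pass from $F$ to $F'$ by exchanges within strata, and apply (a) and (b). ∎

### A.2 Proof of Theorem 1

Let $\mathcal E$ be the complex span of the sequences $(t^q\lambda^t)_{t\ge0}$, with integer $q\ge0$ and $\lambda\ne0$. It is closed under products. It consists of the sequences that satisfy a constant-coefficient linear recurrence whose characteristic polynomial does not vanish at zero. Such a recurrence can be run backward, so a sequence in $\mathcal E$ that is eventually zero is identically zero.

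Put $\tilde P_l(G)=\rho^{-|E(G)|}P_l(G)$, computed at sample size $|V(G)|$. By (1), it is analytic in $\rho$ on $\operatorname{Re}\rho>-1$. Write $[\rho^j]$ for a Taylor coefficient at zero.

**Step 1: the sequence $t\mapsto[\rho^j]\tilde P_l(F_t)$ belongs to $\mathcal E$.** Drop the index $l$ and write $\kappa_{ii'}=\kappa(\xi_i,\xi_{i'})$. For small $\rho$,
$$
\prod_{i<i'}(1+\rho\kappa_{ii'})^{-1}=\exp\sum_{m\ge1}\frac{(-\rho)^m}{2m}\Big\{\sum_{i,i'}\kappa_{ii'}^m-\sum_i\kappa_{ii}^m\Big\}.
$$
Let $\psi$ list the monomials in $\varphi$ of degree at most $2j$. The coefficient of $\rho^j$ above is $\Pi_j(\sum_i\psi(\xi_i))$, for a polynomial $\Pi_j$ that depends neither on the graph nor on its size. Hence
$$
[\rho^j]\tilde P(G)=\Pi_j(\partial_\theta)h_\theta(G)\big|_{\theta=0},\qquad
h_\theta(G)=\int\prod_{ii'\in E(G)}\kappa_{ii'}\prod_i\omega(\xi_i)^{w_i}\,\nu^\theta_{x_i}(d\xi_i),\tag{3}
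$$
where $\nu_x^\theta=\exp(\theta^\top\psi)\,\nu_x$.

For each edge $e=uv$ of $F$, write $\kappa(\xi,\xi')=\alpha(\xi)^\top\alpha'(\xi')$ for $\nu_{x_u}\otimes\nu_{x_v}$-almost every pair, with bounded vectors $\alpha,\alpha'$ of the smallest possible length. By minimality, the coordinates of $\alpha$ are linearly independent in $L^2(\nu_{x_u})$, and those of $\alpha'$ are linearly independent in $L^2(\nu_{x_v})$. So the matrices
$$
M_e(\theta)=\int\alpha\alpha^\top d\nu^\theta_{x_u},\qquad M'_e(\theta)=\int\alpha'\alpha'^\top d\nu^\theta_{x_v}
$$
are invertible. Integrating out the interior vertices of $e$ in $F_t$ leaves the factor
$$
\alpha(\xi_u)^\top(M'_eM_e)^t\alpha'(\xi_v),
$$
and this formula also holds at $t=0$.

Thus $h_\theta(F_t)$ is a linear combination of the entries of $N(\theta)^t$, with coefficients free of $t$, where $N=\bigotimes_eM'_eM_e$. This matrix is invertible and smooth in $\theta$. Let $\chi_\theta$ be its characteristic polynomial, and let $\mathsf T$ be the shift in $t$. By the Cayley–Hamilton theorem, $\chi_\theta(\mathsf T)$ annihilates $(h_\theta(F_t))_{t\ge0}$. By the Leibniz rule and induction, $\chi_\theta(\mathsf T)^{q+1}$ annihilates every $\theta$-derivative of order $q$. Since $\chi_0(0)\ne0$, the claim follows from (3).

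**Step 2: failure of (a) implies (b).** Suppose $F,F'$ have the same $(x,a)$ and stratum counts, but $\Lambda(F)\ne\Lambda(F')$ at some $\rho$. Put
$$
R_t(\rho)=\tilde P_1(F_t)\tilde P_0(F'_t)-\tilde P_0(F_t)\tilde P_1(F'_t).
$$
Some coefficient $[\rho^j]R_0$ is nonzero. By Step 1, $[\rho^j]R_t$ is a sequence in $\mathcal E$, so it is nonzero for infinitely many $t$. Given $s$, fix such a $t\ge s$.

Add $u$ untreated isolated vertices with a common covariate $x$ to both $F_t$ and $F'_t$. This multiplies $h_\theta$ by $\nu^\theta_{l,x}(\Omega_l)^u$. By (3), the coefficient of $\rho^j$ in the resulting difference equals a polynomial in $u$ times $\{\nu_{0,x}(\Omega_0)\nu_{1,x}(\Omega_1)\}^u$. The polynomial is nonzero at $u=0$, and hence for all large $u$.

For each such $u$, the difference is a nonzero analytic function of $\rho$, so it has finitely many zeros in $[0,1]$. The two enlarged graphs have the same $(x,a)$ and, by Lemma 1(c), the same census of radius $s$. Away from those zeros, they violate (2) for every statistic of radius $s$. This proves (b). The alternatives exclude each other because $C$ has radius one. ∎

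### A.3 Extrapolation without Finite Rank

For $m\ge2s$, define
$$
q(y)=P\{\mathrm{Bin}(m,y)\ge s\}=\sum_{t=s}^mq_ty^t .
$$
This is an incomplete polynomial in the sense of Lorentz (1977). It takes values in $[0,1]$ on $[0,1]$, and
$$
\sum_t|q_t|\le3^m,\qquad \sup_{0\le\sigma\le1}\sigma\{1-q(\sigma^2)\}\le3\sqrt{s/m}.\tag{4}
$$
The first bound follows by expanding the binomial probabilities. The second is immediate when $m\sigma^2\le2s$. Otherwise it follows from Chebyshev's inequality, which gives $1-q(\sigma^2)\le4/(m\sigma^2)$. Write $q_{\mathbf t}=\prod_eq_{t_e}$ for $\mathbf t\in\{s,\dots,m\}^{E(F)}$.

**Lemma 2.** *Give each covariate value a probability space, and let $\kappa$ be a symmetric kernel on their union with values in $[0,1]$. Attach bounded functions $f_v$ to the original vertices of $F$, with $\prod_v\|f_v\|_\infty\le M$. Let $h(\mathbf t)$ be the expectation of $\prod_vf_v(\xi_v)\prod_{ij\in E(F_{\mathbf t})}\kappa(\xi_i,\xi_j)$, with each $\xi_i$ drawn independently from the space of its covariate.*

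*(a) For any edge $e$, with the other coordinates of $\mathbf t$ held fixed,*
$$
\Big|h(t_e=0)-\sum_tq_t\,h(t_e=t)\Big|\le3M\sqrt{s/m}.
$$

*(b) If $F$ is a forest, then $\big|h(\mathbf 0)-\sum_{\mathbf t}q_{\mathbf t}h(\mathbf t)\big|\le3M|E(F)|\sqrt{s/m}$.*

*Proof.* Let $K_e$ be the integral operator with kernel $\kappa$ between the $L^2$ spaces at the two ends of $e$. Its norm is at most one. The subdivided edge acts as $K_e(K_e^*K_e)^{t}$. Combining these operators with the weights $q_t$ gives $\tilde K_e=K_e\,q(K_e^*K_e)$. By (4) and the spectral theorem, $\|K_e-\tilde K_e\|\le3\sqrt{s/m}$.

For (a), fix all variables off the path that replaces $e=uv$. No other edge joins $u$ and $v$, so the remaining factors have the form $f(\xi_u)f'(\xi_v)$ with $\|f\|_\infty\|f'\|_\infty\le M$. The difference is an average of terms $\langle f,(K_e-\tilde K_e)f'\rangle$.

For (b), note that $K_e$, $\tilde K_e$ and their adjoints all map $L^2$ to $L^\infty$ with norm at most one. For the adjoint of $\tilde K_e$, use $\tilde K_e^*=K_e^*q(K_eK_e^*)$. Replace $K_e$ by $\tilde K_e$ one edge at a time. At each replacement, integrate the rest of the forest from its leaves toward $e$. The change is again $\langle f,(K_e-\tilde K_e)f'\rangle$ with $\|f\|_\infty\|f'\|_\infty\le M$. Summing over edges proves (b). ∎

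Suppose that for each covariate value $x$, the graph $G$ contains a set $I_x$ of $J$ untreated isolated vertices with that covariate. For a marked graph $F$ with at most $J$ vertices, let $G[F]$ be obtained by placing the edges and treatments of $F$ on vertices of these sets, respecting covariates. Its isomorphism class does not depend on the placement. By (1),
$$
Q_l(F):=\rho^{-|E(F)|}\frac{P_l(G[F])}{P_l(G)}=\mathbb E_l\Big[\prod_{uv\in E(F)}\kappa_l(\xi_u,\xi_v)\prod_{v\in V(F)}\omega_l(\xi_v)^{w_v}\Bigm|G\Big].\tag{5}
$$

Let $F,F'$ have $k$ vertices and the same $(x,a)$. Define
$$
y_{\mathbf t}=Q_1(F_{\mathbf t})Q_0(F'_{\mathbf t}),\qquad y'_{\mathbf t}=Q_0(F_{\mathbf t})Q_1(F'_{\mathbf t}),
$$
$$
\Delta_{\mathbf t}=\log(y_{\mathbf t}/y'_{\mathbf t})=\Lambda(G[F_{\mathbf t}])-\Lambda(G[F'_{\mathbf t}]).
$$
Interior vertices are untreated, so (5) gives
$$
y_{\mathbf t},\,y'_{\mathbf t}\le c^{-2k},\qquad y_{\mathbf 0},\,y'_{\mathbf 0}\ge c^{2k+2|E(F)|}.\tag{6}
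$$

**Lemma 3.** *Each of the arrays $y$ and $y'$ satisfies the inequalities of Lemma 2 with $M=c^{-2k}$, up to an additional error $O(1/J)$. The implied constant depends only on $F$, $c$, $m$ and the coordinates held fixed.*

*Proof.* Given $G$, the types are exchangeable within each $I_x$. We may therefore average (5), applied to $F_{\mathbf t}$, over all injective placements. Averaging instead over all covariate-preserving maps changes it by $O(1/J)$.

Draw type vectors $\xi^1$ and $\xi^0$ independently from their conditional laws given $G$ under $P_1$ and $P_0$. Given these vectors, the product of the two averages in $y_{\mathbf t}$ is a quantity $h(\mathbf t)$ as in Lemma 2. Its probability spaces are the sets $I_x\times I_x$ with the uniform law. Its kernel and vertex functions are
$$
\kappa\big((i,i'),(j,j')\big)=\kappa_1(\xi^1_i,\xi^1_j)\,\kappa_0(\xi^0_{i'},\xi^0_{j'}),\qquad f_v(i,i')=\omega_1(\xi_i^1)^{w_v}\,\omega_0(\xi^0_{i'})^{w'_v}.
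$$
Apply Lemma 2 and take expectations. For $y'$, exchange $F$ and $F'$. ∎

For forests, Lemma 3 and (6) give
$$
|\Delta_{\mathbf 0}|\le c^{-6k}\Big\{6k\sqrt{s/m}+\sum_{\mathbf t}|q_{\mathbf t}|\,|\Delta_{\mathbf t}|\Big\}+O(1/J).\tag{7}
$$
Here we used $|\Delta_{\mathbf 0}|\le c^{-4k}|y_{\mathbf 0}-y'_{\mathbf 0}|$ and $|y_{\mathbf t}-y'_{\mathbf t}|\le c^{-2k}|\Delta_{\mathbf t}|$.

### A.4 Proof of Theorem 2

The change in $\Psi$ from treating a unit depends only on its neighborhood of radius $2s$. Let $\gamma(D)$ be this change for the neighborhood that Lemma 1(b) associates with the stratum $D$. After isolated vertices are added to reach a size in Assumption 3, it equals the change in $\Lambda$ from one treatment. Hence $|\gamma|\le2\log(1/c)$.

Fix $F=(w,x,a)$, and put $F'=(0,x,a)$ and $\bar\gamma=\sum_iw_i\gamma(D_i)$. Let $n\to\infty$ through the sizes in Assumption 3. Take $G$ edgeless and untreated, with at least $\lfloor n/|\mathcal X|\rfloor$ units of each covariate value. Since $\Psi$ is additive over components,
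$$
\Delta_{\mathbf t}=\Psi(F_{\mathbf t})-\Psi(F'_{\mathbf t}).
$$
By Lemma 1(b), this equals $\bar\gamma$ when all $t_e\ge s$. So $d_{\mathbf t}:=y_{\mathbf t}-\exp(\bar\gamma)\,y'_{\mathbf t}$ vanishes for these $\mathbf t$.

We claim that $d_{\mathbf t}\to0$ whenever each coordinate of $\mathbf t$ is either zero or at least $s$. Use induction on the number of zero coordinates. Apply the one-edge inequality of Lemma 3 at a zero coordinate. By the induction hypothesis,
$$
\limsup_n|d_{\mathbf t}|\le3\{1+\exp(\bar\gamma)\}\,c^{-2k}\sqrt{s/m}
$$
for every $m\ge 2s$, which proves the claim.

Thus $d_{\mathbf 0}=y'_{\mathbf 0}\{\exp(\Delta_{\mathbf 0})-\exp(\bar\gamma)\}\to0$. The factor $y'_{\mathbf 0}$ is bounded below by (6), and $\Delta_{\mathbf 0}=\Psi(F)-\Psi(F')$ does not depend on $n$. Hence $\Psi(F)-\Psi(F')=\bar\gamma$. Balancing follows from (2). ∎

### A.5 Proof of Theorem 3

We first collect facts about tree components, of a kind familiar from Bollobás, Janson and Riordan (2007). For a marked forest $F$ on $\{1,\dots,k\}$, let $\pi_n(F)$ be the $P_0$-probability that these units form $F$ and have no links to the others. Let $H$ be the network sampled from group $0$ on the other $n-k$ units. Put $\bar\kappa(\xi)=\int\kappa_0(\xi,\xi')\,\mu_0(d\xi')$ and $c_1=c^4\exp(-1/c)$.

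**Lemma 4.** *Under Assumptions 1, 2 and 4, the following hold for every fixed marked forest $F$ and marked tree $T$.*

*(a) $P_0(F\sqcup H)/\{\pi_n(F)P_0(H)\}\to1$ in $L^2$, and*
$$
\pi_n(F)\sim\rho_n^{|E(F)|}\int\prod_{uv\in E(F)}\kappa_0(\xi_u,\xi_v)\prod_v\omega_0(\xi_v)^{w_v}\exp\{-n\rho_n\bar\kappa(\xi_v)\}\,\nu_{0,x_v}(d\xi_v).\tag{8}
$$

*(b) With probability tending to one, $G$ has at least $nc_1^{|V(T)|}/|\mathrm{Aut}\,T|$ components isomorphic to $T$.*

*(c) $G[F]$ is defined with probability tending to one, and the laws of the isomorphism classes of $G[F]$ and $G$ are at total variation distance $o(1)$.*

*Proof.* (a) Given all types, the probability of no links between the two parts is $\prod_{i\le k<j}\{1+\rho_n\kappa_0(\xi_i,\xi_j)\}^{-1}$. Fix $\xi_1,\dots,\xi_k$. The logarithm of this product is a sum of $n-k$ independent terms of order $1/n$. It therefore equals $-n\rho_n\sum_{i\le k}\bar\kappa(\xi_i)$ plus a bounded error of $L^2$ norm $O(n^{-1/2})$, uniformly in the fixed types.

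Integrate over $\xi_1,\dots,\xi_k$ and use Minkowski's inequality. The conditional probability of the event defining $\pi_n(F)$, given $\xi_{k+1},\dots,\xi_n$, divided by the right side of (8), tends to one in $L^2$. Given those types, the event is independent of $H$. Conditioning on $H$ proves (a).

(b) Let $N_F$ count the injections that map $F$ isomorphically onto a union of components of $G$. For a tree with $k$ vertices, (8) gives
$$
\mathbb EN_T\sim n^k\pi_n(T)\ge\{1+o(1)\}\,c^{-2}nc_1^k,\qquad \pi_n(T\sqcup T)\sim\pi_n(T)^2 .
$$
Two copies of $T$ are either disjoint or occupy the same component. Hence $\mathbb EN_T^2\sim(\mathbb EN_T)^2$, and $N_T/\mathbb EN_T\to1$ in probability. The number of components is $N_T/|\mathrm{Aut}\,T|$.

(c) Multiplying over the components of $F$ gives $N_F/\mathbb EN_F\to1$ in probability. The ratio is nonnegative with mean one, so it also converges in $L^1$. It is the density, with respect to the unconditional law, of the isomorphism class of $G$ conditioned on the event defining $\pi_n(F)$.

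Together with (a), this shows that $G$ and $F\sqcup H$ are at distance $o(1)$, up to isomorphism. The same holds for the edgeless untreated forest $F_\varnothing$ with the covariates of $F$. Finally, $(F_\varnothing\sqcup H)[F]\cong F\sqcup H$. ∎

The network is dominated by an Erdős–Rényi graph with link probability $\rho_n$. So for fixed $s$, the neighborhood $\mathcal N(1,2s)$ has tight size and is a tree with probability tending to one. Every difference of $\Lambda$ below comes from one exchange and is at most $4\log(1/c)$ in absolute value. Events of vanishing probability can therefore be ignored.

For a rooted marked tree $T$, let $T^1$ and $T^0$ denote $T$ with its root treated and untreated. Suppose $\mathcal N(i,2s)$ is a tree. Call $j$ a *partner* of $i$ if $j$ lies in another component, and that component, rooted at $j$, is isomorphic to $\mathcal N(i,2s)$ with the root treatment reversed. Put
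$$
r_s(G,i)=|\Lambda(G^{ij})-\Lambda(G)|,\qquad b_s=\limsup_n\mathbb E\,r_s(G,1).
$$
The value of $r_s$ does not depend on the choice of partner. Set it to zero if there is none.

**Step 1: bounds on $b_s$.** Let $S$ have radius $s$. By Lemma 1(a), an exchange with a partner preserves $S$, so $b_s\le\beta(S)$. By exchangeability,
$$
\mathbb E\,\Gamma_{12}\ge\mathbb E\Big[r_s(G,1)\,\frac{\#\{\text{partners of }1\}}{n-1}\Big].
$$
For each fixed neighborhood of unit $1$, the fraction is bounded below with probability tending to one, by Lemma 4(b). By tightness, if $S$ is asymptotically pair-balancing then $b_s=0$. The same then holds at every larger radius.

Steps 2 and 3 show that
$$
\liminf_{s\to\infty}b_s^{1/s}=0\tag{9}
$$
implies conclusion (a).

**Step 2: exchanges between tree components.** Let $T,U$ be rooted marked trees. Choose distinct components of $G$ isomorphic to $T^0$ and $U^0$. Let $Z_{T,U}(G)$ be the absolute difference in $\Lambda$ between treating the root of the first and treating the root of the second. Set it to zero if there are no such components. Put
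$$
\delta(T,U)=\limsup_n\mathbb E\,Z_{T,U}(G).
$$
By Lemma 4(b), $\delta$ satisfies the triangle inequality. By Lemma 4(c), applied to $T^0\sqcup U^0$,
$$
\delta(T,U)=\limsup_n\mathbb E\,\big|\Lambda(G[T^1\sqcup U^0])-\Lambda(G[T^0\sqcup U^1])\big|.\tag{10}
$$

Let $V$ be the radius-$2s$ neighborhood of the root of $T$, and let $G^-$ be $G$ with unit $1$ untreated. When unit $1$ is the root of a component $T^1$ and has a partner, $r_s(G,1)=Z_{T,V}(G^-)$. Treating one unit multiplies a probability by at least $c$, so
$$
\mathbb E\,r_s(G,1)\ge c\,\mathbb E\big[Z_{T,V}(G)\,\mathbf 1\{1\text{ is the root of a component }T^0\}\big]-o(1).
$$
Since $Z_{T,V}$ is invariant under relabeling, exchangeability and Lemma 4(b) give
$$
\delta(T,V)\le c^{-1}\,|\mathrm{Aut}\,T^0|\;c_1^{-|V(T)|}\,b_s,\tag{11}
$$
where automorphisms are those of the unrooted marked tree.

Now let the roots of $T$ and $U$ have the same stratum, and let $k$ be the total number of their vertices. Subdivide the edges with $s\le t_e\le m$. By Lemma 1(b), the roots of $T_{\mathbf t}$ and $U_{\mathbf t}$ have the same neighborhood of radius $2s$, apart from their own treatments. Each subdivided tree has at most $3mk$ vertices. Each has at most $k!$ automorphisms, because an automorphism of a tree is determined by its action on the leaves. By (11) and the triangle inequality,
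$$
\delta(T_{\mathbf t},U_{\mathbf t})\le2c^{-1}k!\,c_1^{-3mk}\,b_s .
$$

Apply (7) with $F=T^1\sqcup U^0$ and $F'=T^0\sqcup U^1$. Lemma 4(b) lets $J\to\infty$. Taking expectations and using (10) and (4),
$$
\delta(T,U)\le c^{-6k}\Big\{6k\sqrt{s/m}+2c^{-1}k!\,(3c_1^{-3})^{mk}\,b_s\Big\}.
$$
Take $m=Ms$ for a fixed integer $M\ge2$. Under (9), the second term tends to zero along a subsequence of $s$. Letting $M\to\infty$ gives $\delta(T,U)=0$.

**Step 3: arbitrary pairs.** An exchange between units $1$ and $2$ changes $G$ and preserves $C$ exactly when $W_1\ne W_2$ and $D_1=D_2$. By symmetry, take $W_1=1$ and $W_2=0$. Let $T$ be the radius-$2s$ neighborhood of $1$ in $G$, and let $U$ be that of $2$ in $G^{12}$. Up to an arbitrarily small probability, $(T,U)$ lies in a fixed finite set of pairs of trees. Their roots have the same stratum.

Choose distinct components $T^0$ and $U^0$, containing neither $1$ nor $2$, with roots $j$ and $j'$. Move the treatment from $1$ to $j$, then to $j'$, and then to $2$. This gives
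$$
|\Lambda(G^{12})-\Lambda(G)|\le r_s(G,1)+Z_{T,U}(G^-)+r_s(G^{12},2).
$$
The laws of $G^-$ and $G^{12}$ have densities at most $c^{-1}$ and $c^{-2}$ with respect to $P_0$. By Step 2, the middle term tends to zero in mean for each fixed pair $(T,U)$. Hence, for the statistic $C$,
$$
\limsup_n\mathbb E\,\Gamma_{12}\le2(1+c^{-2})\,b_s\qquad\text{for every }s.
$$
Condition (9) implies $\inf_sb_s=0$, so (a) holds.

**Step 4: the dichotomy.** If (a) fails, then (9) fails. So there are $K_0>0$ and $s_0\ge1$ such that $b_s\ge\exp(-K_0s)$ for $s\ge s_0$. By Step 1, no statistic of finite radius is asymptotically pair-balancing. A statistic of radius $s$ also has radius $s_0s$, so
$$
\beta(S)\ge b_{s_0s}\ge\exp(-K_0s_0s).
$$
This proves (b). The alternatives exclude each other because $C$ has radius one.

**Step 5: the upper bound.** Call a component small if it has at most $s$ vertices. The census of radius $s$ determines the multiset of small components. Suppose unit $1$ lies in a small component, $W_j\ne W_1$, and the exchange preserves the census.

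The number of treated units in small components is preserved, so $j$ also lies in a small component. The other components are untouched. Hence $G^{1j}\cong G$ and $\Gamma_{1j}=0$.

The imbalance of the census is therefore at most $4\log(1/c)$ times the upper limit of the probability that the component of unit $1$ has more than $s$ vertices. When $\limsup n\rho_n<1$, comparison with a subcritical branching process shows that this probability decays exponentially in $s$. ∎

### A.6 Proofs of the Propositions

*Proof of Proposition 1.* (a) Let $d_i(x)$ be the number of neighbors of $i$ with covariate $x$. The product over edges in (1) equals $\prod_i\prod_xg_i(x)^{d_i(x)}$. The product over all pairs is symmetric in the types. Exchanging $\xi_i$ and $\xi_j$ in the integral shows that $P_l(G^{ij})=P_l(G)$ whenever $D_i=D_j$. This implies (2) for $C$.

(b) Here $\bar\kappa=3g/4$, and (8) factorizes over vertices. Treating a vertex of degree $d$ multiplies its right side by
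$$
\lambda_d=\frac{\zeta+3\cdot2^d}{3\zeta+2^d},\qquad\zeta=\exp(3/8).
$$
The probability $P_1$ does not depend on the treatments. By Lemma 4(a), the limit in question is
$$
-\sum_d\{C_d(F)-C_d(F')\}\log\lambda_d ,
$$
where $C_d$ counts treated units of degree $d$.

Since $\zeta$ is transcendental, a relation $\prod_d\lambda_d^{m_d}=1$ with integer exponents would be an identity of rational functions of $\zeta$. The points $-3\cdot2^d$ and $-2^d/3$, for $d\ge0$, are all distinct. So every $m_d$ must vanish. ∎

*Proof of Proposition 2.* Let $F,F'$ be the two assignments on two disjoint edges used in Corollary 1. They differ by an exchange between two units of degree one, and $P_1(F\sqcup H)=P_1(F'\sqcup H)$. By (8),
$$
\frac{\pi_n(F)}{\pi_n(F')}\sim\frac{\langle\omega_0,\omega_0\rangle\,\langle1,1\rangle}{\langle\omega_0,1\rangle^2},\qquad\langle f,f'\rangle=\iint f(\xi)\,\kappa_0(\xi,\xi')\,f'(\xi')\,\tilde\nu(d\xi)\,\tilde\nu(d\xi'),
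$$
where $\tilde\nu=\exp(-n\rho_n\bar\kappa)(1-p_0)\,\mu_0$.

This form is positive definite, and $\omega_0$ is not constant. By the strict Cauchy–Schwarz inequality, the ratio exceeds one. By compactness of $[c,1/c]$, it is bounded away from one.

The probability that unit $1$ lies in a fully treated isolated edge and unit $2$ in an untreated one is $(n-2)(n-3)\pi_n(F)$, which is bounded away from zero. On that event, Lemma 4(a) gives
$$
\Gamma_{12}=\log\{\pi_n(F)/\pi_n(F')\}+o_p(1)
$$
for the statistic $C$. So conclusion (a) of Theorem 3 fails. ∎
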